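# Minimax Rates for On-Policy Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the Bellman residual of a fixed policy can be minimized over a $d$-dimensional linear space, given $n$ i.i.d. states with two successors each. Maillard, Munos, Lazaric and Ghavamzadeh (2010) proved a rate $O(1/\sqrt n)$ and asked whether it can be improved. We determine the minimax excess residual up to absolute constants when the states are drawn on-policy, the discount factor satisfies $\gamma\ge1/2$, and both the reward and the best function in the space are bounded by one. Let $H=1/(1-\gamma)$. With no restriction on the approximation error, the rate is $\min\{Hd/n,(d/n)^{2/3}\}$, and empirical residual minimization over bounded functions attains it. When the space contains the value function, the rate is $\min\{\sqrt H\,d/n,(d/n)^{3/4}\}$. Empirical residual minimization and every single-successor method, including LSTD, then lose polynomial factors, whereas a convex program that combines the two criteria is optimal. We also find the rate at every intermediate approximation error, and show that a larger fixed number of successors changes only the constants.

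**Keywords:** Markov decision processes, Bellman residual minimization, double sampling, LSTD, minimax lower bounds

## 1. Introduction

Bellman residual minimization (BRM) evaluates a policy by searching a linear space $\mathcal F$ for a function whose residual $\mathcal B(f)=\|f-\mathcal T^\pi f\|_\mu^2$ is small (Baird, 1995). Two independent successors of each sampled state give an unbiased estimate $\mathcal B_n$ of $\mathcal B$. Maillard et al. (2010, Theorem 7) showed that the minimizer of $\mathcal B_n$ has excess residual $O(\sqrt{d/n})$. Their constant grows like $H^4/\nu^2$, where $\nu$ is the smallest eigenvalue of the Gram matrix of the features.

**Motivation.** In their Remark 1, Maillard et al. ask whether a remainder $O(\log n/n)$ is possible if one accepts a multiplicative factor. Their conclusion contrasts their rate with the faster rate that least-squares temporal difference learning (LSTD) achieves under the stationary distribution (Lazaric et al., 2010). We examine both points under on-policy sampling, where the two methods can be compared. We ask for the best possible remainder, whether either method attains it, and how much the second successor is worth.

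Later work, as far as we know, leaves these questions open. Duan et al. (2021) extend the double-sampling bound to general function classes, still with a remainder of order $n^{-1/2}$. Their fast rates concern other algorithms and rely on completeness assumptions. Sharp analyses of temporal difference methods (Mou et al., 2020; Li et al., 2023; Amortila et al., 2026) use one successor and measure the error in the value function or the return. The closest result is that of Liu and Olshevsky (2021), building on Ollivier (2018). They bound the Dirichlet error of on-policy TD by $\tilde O(n^{-1/2})$ with no factor of $H$, which controls the residual at the same rate when $V^\pi\in\mathcal F$. Combinations of the residual and fixed-point criteria were proposed by Baird (1995) and Johns et al. (2009), and Scherrer (2010) compares their approximation properties. We know of no earlier proof that a combination has a faster statistical rate than both components.

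**Contribution.** We assume on-policy sampling, $\gamma\ge1/2$, $2\le d\lesssim n$, and that the reward and the best function in $\mathcal F$ are bounded by one. We prove upper and lower bounds that match in the sample size, the dimension, the horizon, the confidence level and the approximation error. At fixed confidence, the extreme cases of the minimax excess residual are as follows.

| Successors per state | Approximation error | Minimax rate | Attained by |
|---|---|---|---|
| one | zero | $\min\{Hd/n,\ (d/n)^{1/2}\}$ | bounded LSTD |
| any fixed $m\ge2$ | unrestricted | $\min\{Hd/n,\ (d/n)^{2/3}\}$ | bounded BRM |
| any fixed $m\ge2$ | zero | $\min\{\sqrt H\,d/n,\ (d/n)^{3/4}\}$ | a hybrid, but not BRM |

The upper bounds need no eigenvalue condition and contain no logarithm of $n$. The lower bounds hold for a known uniform stationary distribution and orthogonal features, so they apply within the assumptions of Maillard et al. A multiplicative factor in front of the approximation error does not improve the second row.

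Section 2 fixes the setting. Section 3 defines and analyzes the estimators, and Section 4 gives the lower bounds, whose proofs are in the appendices.

## 2. Preliminaries

A fixed policy induces a transition kernel $P$ and a deterministic reward $r$ on a state space $\mathcal X$. We write $h=1-\gamma=1/H$ and $A=I-\gamma P$, so the value function is $V=A^{-1}r$. The space $\mathcal F$ is spanned by $d$ bounded measurable features, and $\mathcal F_1=\{f\in\mathcal F:\|f\|_\infty\le1\}$. For a distribution $\mu$ on $\mathcal X$, let
$$\mathcal B(f)=\|Af-r\|_\mu^2,\qquad \mathcal L(g)=\|Ag\|_\mu^2 .$$

**Assumption 1** *Sampling is on-policy, in the sense that $\gamma\,\mu P\le\mu$ as measures.*

This holds for every stationary distribution and every discounted occupancy measure of the policy.

**Assumption 2** *We have $\|r\|_\infty\le1$, and $\mathcal B$ has a minimizer $\tilde f$ over $\mathcal F$ with $\|\tilde f\|_\infty\le1$.*

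Replacing both bounds by a known constant $M$ multiplies all our rates by $M^2$.

For $b\in[0,1]$, let $\mathcal P(b)$ be the class of problems that satisfy both assumptions and have $\mathcal B(\tilde f)\le b$. The case $b=0$ is the realizable one. The case $b=1$ imposes no restriction, because $\mathcal B(0)\le1$. By the normal equations, the excess residual of $f\in\mathcal F$ is
$$\mathcal E(f):=\mathcal B(f)-\mathcal B(\tilde f)=\mathcal L(f-\tilde f).$$

**Data.** The learner receives $n$ independent records. Each consists of a state $X\sim\mu$, its reward $r(X)$, and $m$ independent successors drawn from $P(\cdot|X)$. The first two successors are denoted by $Y$ and $Y'$. Maillard et al. consider $m=2$. We write $\mathbb E_n$ and $\|\cdot\|_n$ for the empirical mean and the empirical $L_2$ norm, and set
$$\psi_g=g(X)-\gamma g(Y),\qquad \Delta_f=\psi_f-r(X).$$
The variables $\psi'_g$ and $\Delta'_f$ use $Y'$ in place of $Y$. The empirical residual is $\mathcal B_n(f)=\mathbb E_n[\Delta_f\Delta'_f]$.

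**Rates.** Throughout, $\gamma\in[1/2,1)$, $d\ge2$, $\delta\in(0,1/10]$, and
$$u=\frac{d+\log(1/\delta)}n\le1 .$$
Define
$$\omega(x)=\min\{Hx,\sqrt x\},\qquad \rho=\min\{Hu,u^{2/3}\}\in[u,1].$$
The function $\omega$ is increasing, $\omega(x)\ge x$ on $[0,1]$, and $\omega(Kx)\le K\omega(x)$ for $K\ge1$. Since $x^2/\omega(x)=\max\{hx,x^{3/2}\}$,
$$x^2\le u\,\omega(x)\iff x\le\rho,\qquad\text{and}\qquad \rho^2=u\,\omega(\rho).\tag{1}$$
With $b_1=\max\{b,u\}$ and $b_2=\min\{b_1,\rho\}$, our two rates are
$$\Phi_1(b)=\omega(b_1),\qquad \Phi_2(b)=\sqrt{u\,\omega(b_2)}=\min\Big\{\sqrt{u\,\Phi_1(b)},\ \rho\Big\}.\tag{2}$$
In particular, $\Phi_2(0)=\min\{\sqrt H\,u,u^{3/4}\}$ and $\Phi_2(1)=\rho$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $m$ indicates dependence on $m$ alone.

## 3. Upper Bounds for Policy Evaluation

### 3.1 Three Estimators

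The **bounded BRM** estimator $\hat f_{\rm B}$ is any minimizer of $\mathcal B_n$ over $\mathcal F_1$.

The **bounded LSTD** estimator $\hat f_{\rm L}$ is any minimizer over $\mathcal F_1$ of
$$\Lambda_n(f)=\sup_{g\in\mathcal F_1}\frac{|\mathbb E_n[g(X)\Delta_f]|}{\|g\|_n+\sqrt u}.$$
It uses one successor. It equals the ordinary LSTD solution whenever that solution is unique and lies in $\mathcal F_1$.

The **hybrid** estimator $\hat f_{\rm H}$ is any minimizer of $\Lambda_n$ over
$$\mathcal C=\Big\{f\in\mathcal F_1:\ |\mathbb E_n[\psi'_g\Delta_f]|\le192\big(\sqrt u\,\|\psi'_g\|_n+132u\big)\ \text{ for all }g\in\mathcal F_1\Big\},$$
with $\hat f_{\rm H}=0$ if $\mathcal C$ is empty. The set $\mathcal C$ contains the functions that satisfy the normal equations of BRM up to sampling noise, and the LSTD criterion chooses among them. Both $\mathcal C$ and $\Lambda_n$ are convex, and neither depends on $b$. We have not optimized the constants.

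Here $g(X)$ and $\psi'_g$ act as instrumental variables, a view of LSTD due to Bradtke and Barto (1996). Confidence sets defined by moment conditions go back to Anderson and Rubin (1949), and Zanette and Wainwright (2022) use them for Bellman equations.

### 3.2 Finite-Sample Analysis

We use two further quadratic forms,
$$D(g)=\mathbb E[g(X)\psi_g]=\langle g,Ag\rangle_\mu,\qquad S(g)=\mathbb E[\psi_g^2]\ge\mathcal L(g).$$
The form $D$ measures the signal available to LSTD in direction $g$, and $S$ measures the noise that BRM faces in that direction. The first lemma ties them together. It is a variant of the Dirichlet form identity of Ollivier (2018) and Liu and Olshevsky (2021).

**Lemma 1** *Under Assumption 1, $S(g)+h\|g\|_\mu^2\le2D(g)$ for every $g\in\mathcal F$. Consequently, if $g\in\mathcal F_1$ and $D(g)\le\sqrt x\,\|g\|_\mu+y$, then $S(g)\le2\omega(x)+2y$. In particular, $S(g)\le2\omega(\mathcal L(g))$ on $\mathcal F_1$.*

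**Proof** We have $2D(g)-S(g)=\mathbb E[g(X)^2-\gamma^2g(Y)^2]\ge(1-\gamma)\|g\|_\mu^2$. The second claim follows because $2\sqrt x\,v-hv^2\le\min\{Hx,2\sqrt x\}$ for $v\in[0,1]$. For the third, take $x=\mathcal L(g)$ and $y=0$, by the Cauchy–Schwarz inequality. ■

One concentration statement suffices. Let $\mathcal U$ be the span of $r(X)$ and of all $g(X),g(Y),g(Y')$ with $g\in\mathcal F$, omitting $g(Y')$ if $m=1$. It is a space of bounded functions of a record, of dimension at most $3d+1$. We write $\|\cdot\|_2$ for the population $L_2$ norm.

**Lemma 2** *There is an event $\Omega$ of probability at least $1-\delta$ on which, for all $a,w\in\mathcal U$,*
$$|(\mathbb E_n-\mathbb E)[aw]|\le64\|w\|_\infty\big(\sqrt u\,\|a\|_2+u\|a\|_\infty\big),\tag{3}$$
$$\big|\|a\|_n-\|a\|_2\big|\le65\sqrt u\,\|a\|_\infty.\tag{4}$$

**Proof** Consider on $\mathcal U$ the two norms $\sqrt u\|a\|_2+u\|a\|_\infty$ and $\|w\|_\infty$. Each unit ball has a $1/4$-net, in its own norm, with at most $9^{3d+1}$ points. For a pair of net points, $|aw|\le1/u$ and $\mathbb E[(aw)^2]\le1/u$. Bernstein's inequality gives $|(\mathbb E_n-\mathbb E)[aw]|\le\sqrt{38}+76/3<32$ with probability at least $1-2e^{-19nu}$. Since $2\cdot81^{3d+1}e^{-19nu}\le\delta$, this holds for all pairs with probability at least $1-\delta$. By bilinearity, the supremum $Z$ over the two balls then satisfies $Z\le32+Z/4+Z/4$, which is (3).

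Now take $w=a$ and put $\eta=\sqrt u\|a\|_\infty$. We obtain $|\|a\|_n^2-\|a\|_2^2|\le64\eta(\|a\|_2+\eta)$. If (4) failed, the left side would exceed $65\eta(\|a\|_n+\|a\|_2)\ge64\eta\|a\|_2+65\eta^2$, a contradiction. ■

In the next two lemmas the problem belongs to $\mathcal P(b)$. We repeatedly use $|\psi_g|\le2$ and $|\Delta_f|\le3$ for $f,g\in\mathcal F_1$. The LSTD criterion controls $S$.

**Lemma 3** *On $\Omega$, every $f\in\mathcal F_1$ with $\Lambda_n(f)\le\Lambda_n(\tilde f)$ satisfies $S(f-\tilde f)\le C\Phi_1(b)$.*

**Proof** For $g\in\mathcal F_1$, (4) shows that $\|g\|_n+\sqrt u$ and $\|g\|_\mu+\sqrt u$ are within a factor $66$ of each other. Also $|\mathbb E[g(X)\Delta_{\tilde f}]|\le\sqrt b\,\|g\|_\mu$. Hence (3) gives $\Lambda_n(\tilde f)\le C\sqrt{b_1}$.

Take $g=(f-\tilde f)/2\in\mathcal F_1$. Since $2\psi_g=\Delta_f-\Delta_{\tilde f}$,
$$\mathbb E_n[g(X)\psi_g]\le\Lambda_n(\tilde f)\big(\|g\|_n+\sqrt u\big).$$
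Applying (3) again, and using $u\le b_1$, we get $D(g)\le C\sqrt{b_1}\|g\|_\mu+Cb_1$. Lemma 1 yields $S(g)\le2\omega(C^2b_1)+2Cb_1$, which is at most a constant times $\omega(b_1)$. ■

The second successor turns a bound on $S$ into a smaller bound on $\mathcal E$.

**Lemma 4** *On $\Omega$ we have $\tilde f\in\mathcal C$, and every $f\in\mathcal C\cup\{\hat f_{\rm B}\}$ satisfies*
$$\mathcal E(f)\le C\Big(\sqrt{u\,S(f-\tilde f)}+u\Big)\qquad\text{and}\qquad\mathcal E(f)\le C\rho.\tag{5}$$

**Proof** Conditional independence of $Y,Y'$ and the normal equations give $\mathbb E[\psi'_g\Delta_f]=\langle Ag,A(f-\tilde f)\rangle_\mu$. For $f,g\in\mathcal F_1$, (3) gives
$$|(\mathbb E_n-\mathbb E)[\psi'_g\Delta_f]|\le192\big(\sqrt{uS(g)}+2u\big),\tag{6}$$
and the same holds with $Y$ and $Y'$ exchanged. By (4), $|\sqrt{S(g)}-\|\psi'_g\|_n|\le130\sqrt u$. Taking $f=\tilde f$ shows that $\tilde f\in\mathcal C$.

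Now let $g=(f-\tilde f)/2$. If $f\in\mathcal C$, the first bound in (5) follows from $\mathbb E[\psi'_g\Delta_f]=\mathcal E(f)/2$, the definition of $\mathcal C$, and (6). If $f=\hat f_{\rm B}$, then $\mathcal B_n(f)\le\mathcal B_n(\tilde f)$, so
$$\mathcal E(f)\le(\mathbb E-\mathbb E_n)\big[\Delta_f\Delta'_f-\Delta_{\tilde f}\Delta'_{\tilde f}\big]=2(\mathbb E-\mathbb E_n)\big[\psi_g\Delta'_f+\psi'_g\Delta_{\tilde f}\big],$$
and (6) applies again.

In both cases Lemma 1 gives $\mathcal E(f)\le C(\sqrt{u\,\omega(\mathcal E(f))}+u)$. If $\mathcal E(f)=K\rho$ with $K\ge1$, then (1) implies $K\le C(\sqrt K+1)$. Thus $K$ is bounded by an absolute constant. ■

**Theorem 5** *For every problem in $\mathcal P(b)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f_{\rm L})\le C\Phi_1(b),\qquad\mathcal E(\hat f_{\rm B})\le C\rho,\qquad\mathcal E(\hat f_{\rm H})\le C\Phi_2(b).$$
*The first bound needs one successor per state, and the other two need two.*

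**Proof** We work on $\Omega$. The first bound follows from Lemma 3 and $\mathcal L\le S$, and the second is part of Lemma 4. Since $\tilde f\in\mathcal C$, the hybrid satisfies the hypotheses of both lemmas. Therefore $\mathcal E(\hat f_{\rm H})\le C\min\{\sqrt{u\Phi_1(b)}+u,\rho\}$. The claim follows from $u\le\Phi_1(b)$ and (2). ■

**Remark 1** The inequality that Maillard et al. literally propose is $\mathcal B(\hat f)\le K\mathcal B_n(\hat f)+O(\log n/n)$ for the empirical minimizer $\hat f$. It fails for a simple reason. Take two states $z=\pm1$, uniformly random successors, and $r=V=z/2\in\mathcal F$. Then $\mathcal B_n(V)$ is $\gamma^2/4$ times an average of $n$ independent uniform signs. By the central limit theorem, $\mathcal B_n(\hat f)\le\mathcal B_n(V)\le-\gamma^2/(4\sqrt n)$ with probability above $0.15$ for large $n$, and the proposed bound is then negative. We therefore compare with $\mathcal B(\tilde f)$, as their Theorem 7 does.

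## 4. Lower Bounds for Policy Evaluation

Our main result shows that no estimator improves on Theorem 5 by more than a constant. An estimator may be randomized, and may know $\gamma,\mu,\mathcal F,b$ and $\delta$. The proof is in Appendix A.

**Theorem 6** *Fix $m\ge1$. Let $\Phi=\Phi_1$ if $m=1$, and $\Phi=\Phi_2$ if $m\ge2$. There is $c_m\in(0,1]$ such that, for every $b\in[0,1]$ and every estimator $\hat f$ with values in $\mathcal F$, some problem in $\mathcal P(b)$ satisfies*
$$\Pr\big(\mathcal E(\hat f)\ge c_m\Phi(b)\big)>\delta.$$
*The state space, the distribution $\mu$ and the features of this problem depend only on $d$. The distribution $\mu$ is uniform and stationary, and the features are orthogonal. If $b=0$, then $V\in\mathcal F$, and the same lower bound holds for $\mathcal B(\hat f)$ even when $\hat f$ may be any function in $L_2(\mu)$.*

In the notation of Maillard et al., these problems have $C^\pi(\mu)=1$, $L_{\max}^2=2$ and $\nu=1/(d-1)$. The last sentence of the theorem shows that truncation, or any other way of leaving $\mathcal F$, cannot improve the realizable rate.

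**Remark 2** The exponent $3/4$ has the following informal explanation. In the hard problem, a feature changes only at hidden states that form a fraction $p/q$ of the space, and it changes there with probability about $q$. When $H$ is large, an error of order one in its coefficient costs a residual of order $pq$. A record carries information of order $p^2$ about this error through single transitions, and of order $pq^2$ through the dependence between successors. Setting both equal to $u$ gives $pq=u^{3/4}$.

A multiplicative factor, as suggested by Maillard et al., does not lead to a better remainder.

**Corollary 7** *Let $m\ge2$ and $K\ge1$. Suppose that an estimator with values in $\mathcal F$ satisfies $\mathcal B(\hat f)\le K\mathcal B(\tilde f)+R$ with probability at least $1-\delta$ on every problem in $\mathcal P(1)$. Then*
$$R\ge\frac{c_m^2}{4K}\min\{Hu,u^{2/3}\}.$$

**Proof** Take $b=\epsilon\rho$ with $\epsilon=c_m^2/(4K^2)$. Since $\omega(\epsilon\rho)\ge\epsilon\,\omega(\rho)$, we have $\Phi_2(b)\ge\sqrt\epsilon\,\rho$. Theorem 6 gives $R\ge c_m\sqrt\epsilon\,\rho-K\epsilon\rho$. ■

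Bounded BRM is therefore minimax optimal on $\mathcal P(1)$. The next theorem, proved in Appendix B, shows that its worst-case rate does not improve under realizability. It also covers the unconstrained estimator of Maillard et al.

**Theorem 8** *There is an absolute constant $c>0$ with the following property. If $\max\{1/H,(d/n)^{1/3}\}\le c$, there is a problem in $\mathcal P(0)$ on which, with probability at least $1/1000$, every minimizer $f$ of $\mathcal B_n$ over $\mathcal F$ or over $\mathcal F_1$ satisfies*
$$\mathcal B(f)\ge c\min\{Hd/n,(d/n)^{2/3}\}.$$

For any fixed $\delta<1/1000$, BRM thus misses the realizable minimax rate by a factor of order at least $\min\{\sqrt H,(n/d)^{1/12}\}$.

## 5. Conclusion and comparison with LSTD

Under Assumptions 1 and 2, the minimax excess residual has order $\Phi_1(b)$ with one successor and $\Phi_2(b)$ with any fixed larger number. In the realizable case, $\Phi_2(0)$ is the geometric mean of the single-successor rate and the regression rate $d/n$.

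For realizable problems with $n\gtrsim dH^3$, bounded BRM and bounded LSTD have the same worst-case residual $Hd/n$, and the hybrid achieves $\sqrt H\,d/n$. Uniformly over the discount factor, the rates are $(d/n)^{1/2}$ for bounded LSTD, $(d/n)^{2/3}$ for bounded BRM, and $(d/n)^{3/4}$ for the hybrid.

These results concern the residual of one policy, with rewards and values bounded on a common scale. We do not claim sharpness when rewards are much smaller than values. The lower bounds are for the batch model of Section 2, in which rewards are seen only at the sampled states, and they do not cover adaptive use of a simulator.

## Appendix A. Proof of Theorem 6

We hide the type of each state in a space so large that the sample never visits the same region twice. This device is familiar from impossibility results for one successor (Sutton and Barto, 2018, Section 11.6; Duan et al., 2021, Theorem 5.1). Here the types must remain hard to detect from several successors, while $\mu$ stays exactly stationary.

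**Step 1: Choose the parameters.** Let $\beta=b_1$ and $q=1/2$ if $m=1$. Let $\beta=b_2$ and $q=\frac12\sqrt{u/\omega(\beta)}$ if $m\ge2$. For a constant $\kappa\in(0,1/100]$ to be fixed in Step 6, put
$$p=\frac{\beta}{4\omega(\beta)}=\frac14\max\{h,\sqrt\beta\},\qquad t=\frac{\kappa\,\omega(\beta)}{\sqrt\beta},\qquad\lambda=\mathbf 1\{b>u\}.$$
Then
$$h\le4p,\qquad2p\le q\le\tfrac12,\qquad t\le\kappa,\qquad(1-\lambda)\beta\le u,\qquad\lambda\beta\le b.$$
For $m\ge2$, the inequality $2p\le q$ is (1) applied to $\beta\le\rho$. Direct substitution gives
$$t^2p^2=\frac{\kappa^2\beta}{16},\qquad t^2pq=\frac{\kappa^2\Phi(b)}8,\qquad\text{and, for }m\ge2,\quad t^2pq^2=\frac{\kappa^2u}{16}.\tag{7}$$

Let $\sigma\in\{0,1\}$ be Bernoulli with mean $p/q\le1/2$, and define
$$k_\sigma=h+\gamma q\sigma,\quad\bar k=\mathbb Ek_\sigma,\quad a_\sigma=\frac{2t}\gamma(k_\sigma-\lambda\bar k),\quad\bar a=\mathbb Ea_\sigma,\quad\eta=\frac{2\bar a}{1-p}.$$
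These quantities satisfy
$$\bar k\le5p,\qquad\mathbb Ek_\sigma^2\ge pq/4,\qquad\operatorname{Var}k_\sigma\ge pq/8\ge p^2/4,\tag{8}$$
$$|a_0|\le16tp,\qquad|a_1|\le12tq,\qquad0\le\bar a\le20(1-\lambda)tp.\tag{9}$$
In particular, $|a_\sigma|\le1/16$ and $0\le\eta\le3\bar a\le0.15$.

**Step 2: Build the problems.** Let $J=d-1$. A state is a tuple
$$(j,s,z,\ell)\in\{1,\dots,J\}\times\{\pm1\}\times\{\pm1\}\times[0,1],$$
and $\mu$ is uniform. We call $\ell$ the label. The features are $z$ and $g_i=s\mathbf 1\{j=i\}$ for $i\le J$. They are orthogonal.

A problem is indexed by signs $\theta\in\{\pm1\}^J$ and offsets $w\in[0,1)^N$, where $N$ will be large. Write $\zeta=\theta_js$. Split $[0,1]$ into $N$ equal intervals, called cells. For $\ell$ in cell $i$, let $U(\ell)$ be the fractional part of $N\ell+w_i$.

For each value of $\zeta$, fix a partition of $[0,1)$ into four intervals indexed by $(\sigma,\varepsilon)\in\{0,1\}\times\{\pm1\}$, with lengths $\Pr(\sigma)(1-\zeta\eta\varepsilon)/2$. The *type* $(\sigma,\varepsilon)$ of a state is the index of the interval containing $U(\ell)$. For every $w$, the variable $U(\ell)$ is uniform under $\mu$. Hence, given $(j,s,z)$, the variables $\sigma$ and $\varepsilon$ are independent, with means $p/q$ and $-\zeta\eta$.

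The reward is
$$r=z/2-\gamma\varepsilon/4 .$$
To generate a successor, draw $(F,z')\in\{0,1\}\times\{\pm1\}$ with probabilities
$$K_\zeta(1,z'|\sigma,\varepsilon)=q\sigma\,\frac{2+\varepsilon z'}4,\qquad K_\zeta(0,z'|\sigma,\varepsilon)=(1-q\sigma)\frac{2+\varepsilon z'}4+\frac{\zeta a_\sigma z'}2.$$
These sum to one, and $K_\zeta(0,z'|\sigma,\varepsilon)\ge3/32$. If $F=0$, keep $(j,s)$. If $F=1$, redraw $(j,s)$ uniformly. The third coordinate becomes $z'$, and the label is redrawn uniformly and independently.

**Step 3: Check stationarity.** Start from $\mu$ and condition on $(j,s)$. By the choice of $\eta$,
$$\Pr(F=0,z'\,|\,j,s)=(1-p)\frac{2-\zeta\eta z'}4+\frac{\zeta\bar az'}2=\frac{1-p}2.$$
Also $\Pr(F=1,z'\,|\,j,s)=p(2-\zeta\eta z')/4$, whose average over $s$ is $p/2$. So the successor is uniform given either value of $F$. Thus $\mu P=\mu$, and Assumption 1 holds.

**Step 4: Locate the best function.** From the kernel, $Pg_i=(1-q\sigma)g_i$ and $Pz=\varepsilon/2+\zeta a_\sigma$. For $f=yz/2+\sum_i\alpha_ig_i$, this gives
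$$Af-r=(y-1)r+s\big[\alpha_jk_\sigma-y\theta_jt(k_\sigma-\lambda\bar k)\big].\tag{10}$$
If $\lambda=0$, the right side vanishes at $y=1$ and $\alpha_j=\theta_jt$. Hence $\tilde f=V\in\mathcal F$.

If $\lambda=1$, then $\eta=0$, so $(z,\varepsilon)$ is centered and independent of $(j,s,\sigma)$. The two terms in (10) are therefore orthogonal. Let $\chi=\operatorname{Var}k_\sigma/\mathbb Ek_\sigma^2$, which lies in $[1/101,1]$ by (8). For fixed $y$, the best coefficients are $\alpha_j=y\theta_jt\chi$, and they leave the residual
$$(y-1)^2\|r\|_\mu^2+y^2t^2\chi\bar k^2.$$
Since $\|r\|_\mu^2\ge1/4\ge t^2\chi\bar k^2$, the best $y$ lies in $[1/2,1]$. Taking $y=1$ shows that $\mathcal B(\tilde f)\le25t^2p^2\le\beta\le b$.

In both cases the coefficient of $g_j$ in $\tilde f$ is $\theta_j\tilde t$, with $t/202\le\tilde t\le t$. Moreover $\|\tilde f\|_\infty\le1/2+t$ and $\|r\|_\infty\le3/4$. So every problem in the family belongs to $\mathcal P(b)$.

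**Step 5: Relate the residual to sign errors.** Let $g$ be any function that does not depend on the label, and put $\alpha_j(g)=J\langle g,g_j\rangle_\mu$. We claim that
$$\mathcal L(g)\ge\frac{pq}{36J}\sum_j\alpha_j(g)^2.\tag{11}$$
Write $g=g^{(0)}+zg^{(1)}$, where $g^{(0)}$ and $g^{(1)}$ depend only on $(j,s)$. Since $Pg$ does not depend on $z$, the part of $Ag$ that is odd in $z$ is $zg^{(1)}$. Hence $\|g^{(1)}\|_\mu\le\|Ag\|_\mu$. The operator $A$ has norm at most $2$, so $\|Ag^{(0)}\|_\mu\le3\|Ag\|_\mu$.

If $\bar g$ is the mean of $g^{(0)}$, then $Ag^{(0)}=k_\sigma(g^{(0)}-\bar g)+h\bar g$. Because $\sigma$ is independent of $(j,s)$, this gives $\|Ag^{(0)}\|_\mu^2\ge\mathbb Ek_\sigma^2\cdot\|g^{(0)}-\bar g\|_\mu^2$. Bessel's inequality and (8) prove (11).

Given an estimator $\hat f$, let $\hat\theta_j$ be the sign of $\langle\hat f,g_j\rangle_\mu$, with ties sent to $+1$. Let $\mathrm{err}$ be the fraction of indices with $\hat\theta_j\ne\theta_j$. For $\hat f\in\mathcal F$, Step 4, (7) and (11) show that
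$$\mathrm{err}\ge1/4\quad\Longrightarrow\quad\mathcal E(\hat f)\ge\frac{pq\,\tilde t^2}{144}\ge c\kappa^2\Phi(b).\tag{12}$$

**Step 6: Bound the information in one record.** Draw the offsets independently and uniformly. If the $n$ sampled states have labels in distinct cells, their values of $U$ are independent and uniform given the states. So, with probability at least $1-n^2/N$, the data can be coupled to an *ideal experiment* in which each record receives a freshly drawn type.

In that experiment we also reveal the variables $F$. A record then consists of a uniform state, of $O=(\varepsilon,(F_i,z_i)_{i\le m})$, and of redrawn coordinates whose law does not involve $\theta$. Given the state, $O$ has law
$$Q_\zeta(O)=\frac{1-\zeta\eta\varepsilon}2\,R_\zeta(O),\qquad R_\zeta(O)=\mathbb E_\sigma\prod_{i=1}^mK_\zeta(F_i,z_i|\sigma,\varepsilon).$$
The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
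$$\mathrm{KL}(Q_\zeta\|Q_{-\zeta})\le C\eta^2+\max_\varepsilon\sum_{(F_i,z_i)_{i\le m}}\frac{(R_\zeta-R_{-\zeta})^2}{R_{-\zeta}}.$$

First consider outcomes in which some $F_i=1$. Only $\sigma=1$ contributes to them, and their total probability is at most $(p/q)mq=mp$. Factors with $F_i=1$ do not depend on $\zeta$. So $R_\zeta/R_{-\zeta}$ is a product of at most $m-1$ factors, each within $11|a_1|$ of one. These outcomes contribute nothing if $m=1$, and at most $C_mpa_1^2\le C_mt^2pq^2$ otherwise.

Next consider the $2^m$ outcomes in which every $F_i=0$. Each has $R_{-\zeta}\ge(3/32)^m$. Expand the product in powers of $\zeta a_\sigma$. Only odd powers survive in the difference, so
$$|R_\zeta-R_{-\zeta}|\le C_m\Big(\big|\mathbb E[a_\sigma(1-q\sigma)^{m-1}]\big|+\mathbf 1\{m\ge3\}\,\mathbb E|a_\sigma|^3\Big).$$
The first term in the parentheses is at most $\bar a+(m-1)p|a_1|$. By (9), $\mathbb E|a_\sigma|^3\le\max_\sigma|a_\sigma|\cdot\mathbb E|a_\sigma|\le(12tq)(28tp)$. These outcomes therefore contribute at most $C_m(\bar a^2+\mathbf 1\{m\ge2\}t^2p^2q^2)$.

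Combining the bounds with (7) and (9),
$$\mathrm{KL}(Q_\zeta\|Q_{-\zeta})\le C_mt^2\big((1-\lambda)p^2+\mathbf 1\{m\ge2\}pq^2\big)\le C_m\kappa^2u.$$
We fix $\kappa$, depending only on $m$, so that the right side is at most $u/200$.

**Step 7: Reduce to testing.** For any test between two laws, the sum of the two error probabilities is at least $1-\sqrt{\mathrm{KL}/2}$ and at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). We apply this in the ideal experiment.

Suppose $d\ge\log(1/\delta)$, so that $nu\le4J$. We follow Assouad's argument. A record involves $\theta_j$ with probability $1/J$. Flipping $\theta_j$ thus changes the law of the sample by a divergence of at most $nu/(200J)\le1/50$. For uniform $\theta$, each sign is therefore misestimated with probability at least $0.45$. Since $\mathrm{err}\le1$, it follows that $\Pr(\mathrm{err}\ge1/4)\ge0.2/0.75\ge2\delta$.

Suppose $d<\log(1/\delta)$. The sample laws for $\theta=\pm(1,\dots,1)$ have divergence at most $nu/200\le\log(1/\delta)/100$. The two corresponding values of $\mathrm{err}$ sum to one. So under one of these laws, $\Pr(\mathrm{err}\ge1/2)\ge\frac14\delta^{1/100}\ge2\delta$.

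In both cases some $\theta$ has $\Pr(\mathrm{err}\ge1/4)\ge2\delta$. For $N\ge2n^2/\delta$, this probability is at least $3\delta/2$ in the true experiment with random offsets. It is therefore at least $3\delta/2$ for some fixed $w$. By (12), the theorem holds for estimators with values in $\mathcal F$.

**Step 8: Allow arbitrary outputs when $b=0$.** Keep the offsets random. Let $\bar f$ be the average of $\hat f$ over the label, and let $e=\hat f-\bar f$. Successor labels are uniform, so $Pe=0$ and
$$A\hat f-r=e+(A\bar f-r).$$
The second term is a function of $(j,s,z,\sigma,\varepsilon)$. Such functions have an orthogonal basis of $16J$ indicators, whose norms are positive and depend on neither $N$ nor $w$.

Fix one indicator $\iota$, with label average $\bar\iota$. Then $\langle e,\iota\rangle_\mu=\langle e,\iota-\bar\iota\rangle_\mu$, and we split this inner product over cells. The cells containing the label of some $X_i$ contribute at most $\|e\|_\mu\sqrt{n/N}$ in absolute value. Given the data and $\hat f$, the offsets of the other cells are independent and uniform. Their contributions are thus independent and centered, with total variance at most $\|e\|_\mu^2/N$.

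By Chebyshev's inequality and a union bound over the basis, the following holds with probability at least $1-\delta/4$ once $N$ is large enough: the projection of $e$ on the span of the indicators has norm at most $\|e\|_\mu/2$. On that event,
$$\mathcal B(\hat f)\ge\tfrac12\mathcal B(\bar f)=\tfrac12\mathcal L(\bar f-V).$$
The functions $\bar f$ and $\hat f$ define the same $\hat\theta$. Applying (11) to $\bar f-V$ and using Step 7, we get $\mathcal B(\hat f)\ge c\kappa^2\Phi(0)$ with probability at least $5\delta/4$. Some fixed $w$ achieves this probability as well. ■

## Appendix B. Proof of Theorem 8

**Step 1: Build the problem.** Let $v=d/n$ and $p=\max\{h,v^{1/3}\}$, so that $v/p=\min\{Hv,v^{2/3}\}$. The states are the triples $(j,s,z)$, with uniform $\mu$ and the features of Appendix A. At each step $z$ is redrawn uniformly. Independently, $(j,s)$ is redrawn uniformly with probability $p$. Let $r=z/2$. Then $V=z/2$, and the problem is in $\mathcal P(0)$.

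We have $Az=z$ and $Ag_j=(h+\gamma p)g_j$, with $p\le h+\gamma p\le2p$. Lemma 1 therefore gives
$$S(g)\le2D(g)\le2\mathcal L(g)/p\qquad(g\in\mathcal F).\tag{13}$$
Write $\mathcal B_n(V+g)-\mathcal B_n(V)=G(g)+\mathcal L_n(g)$, where
$$G(g)=\mathbb E_n[\psi_g\Delta'_V+\psi'_g\Delta_V],\qquad\mathcal L_n(g)=\mathbb E_n[\psi_g\psi'_g],\qquad\Delta_V=-\gamma z(Y)/2.$$

**Step 2: Bound the linear term on both sides.** The linear form $G$ is centered, and $\mathbb EG(g)^2\le S(g)/n$. Let $\|G\|=\sup\{|G(g)|:g\in\mathcal F,\ \mathcal L(g)\le1\}$. Summing over an $\mathcal L$-orthonormal basis and using (13) gives $\mathbb E\|G\|^2\le2v/p$.

Next, $G(g_j)$ is an average of $n$ independent copies of
$$W=-\tfrac\gamma2\big(\psi_{g_j}z(Y')+\psi'_{g_j}z(Y)\big).$$
We have $|\psi_{g_j}|\ge1$ with probability at least $p/(2J)$. Hence $\mathbb EW^2=\gamma^2S(g_j)/2\ge p/(16J)$, and $n\mathbb EW^2\ge1/16$. Since $|W|\le2$, the fourth moment of the sum of the copies is at most
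$$3(n\mathbb EW^2)^2+4n\mathbb EW^2\le67(n\mathbb EW^2)^2.$$
Hölder's inequality then gives $\mathbb E|G(g_j)|\ge\frac19(\mathbb EG(g_j)^2)^{1/2}$.

It follows that $T=\sum_j|G(g_j)|$ satisfies $(\mathbb ET^2)^{1/2}\le9\,\mathbb ET$ and $\mathbb ET\ge\sqrt{pv}/51$. By the Paley–Zygmund inequality, $T\ge\sqrt{pv}/102$ with probability at least $1/324$.

We intersect this event with $\{\|G\|^2\le2000v/p\}$ and with the event $\Omega$ of Lemma 2 for $\delta=1/1000$, for which $u\le5v$. The intersection has probability at least $1/324-2/1000\ge1/1000$, and we work on it from now on.

**Step 3: Exhibit a function with small empirical residual.** Let $\tau=\kappa\sqrt{v/p^3}\le\kappa$, where $\kappa\le1/2$, and put
$$g^\circ=-\tau\sum_j\operatorname{sign}(G(g_j))\,g_j.$$
Then $V+g^\circ\in\mathcal F_1$ and $G(g^\circ)=-\tau T\le-\kappa v/(102p)$. By (3), (13) and $v\le p^3$,
$$\mathcal L_n(g^\circ)\le C\tau^2\big(p^2+\sqrt{vp}+v\big)\le C\kappa^2v/p.$$
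For a small absolute $\kappa$, we obtain $\mathcal B_n(V+g^\circ)-\mathcal B_n(V)\le-c'v/p$ with an absolute constant $c'>0$.

**Step 4: Conclude.** Let $V+g$ minimize $\mathcal B_n$ over $\mathcal F$ or over $\mathcal F_1$. By Step 3, $G(g)+\mathcal L_n(g)\le-c'v/p$.

In the first case $\mathcal L_n(g)\ge0$, since otherwise $\mathcal B_n$ would be unbounded below. In the second case $\|g\|_\infty\le2$, so (3) and (13) give $\mathcal L_n(g)\ge-C(\sqrt{v\mathcal L(g)/p}+v)$. Using $|G(g)|\le\|G\|\sqrt{\mathcal L(g)}$, we get in both cases
$$c'v/p\le C\sqrt{v\mathcal L(g)/p}+Cv.$$
If $p\le c'/(2C)$, this implies $\mathcal B(V+g)=\mathcal L(g)\ge c\,v/p$. ■
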